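# Triply Exponential Auxiliary Alphabets for the Sum-Rate Capacity of Degraded Interference Networks

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani's single-letter formula gives the sum-rate capacity of every discrete memoryless degraded interference network, using one auxiliary random variable per message. In this paper, limits on its simplification are established. For $n$ binary-input transmitters, with any number of receivers and messages, the auxiliary alphabet size needed in the worst case is shown to be $2^{2^{2^{\,n\pm O(\log n)}}}$. The lower bound holds on networks whose sum-rate capacity is one bit and from which Farsani's algorithm removes no message. On these networks, alphabets of any size $N$ below the lower bound lose between $2^{-O(n)}N^{-48}$ and $2^{O(n)}N^{-1/4}$ bits. Three bounds which do not depend on any formula are then proved, for networks given by their full transition tables and with an unbounded number of transmitters. Deciding whether the sum-rate capacity reaches one bit is 2-NEXP-hard when the number of receivers is also unbounded. Approximating it to an accuracy specified in binary is NEXP-complete, even with one receiver. Finally, with one receiver and tables of length $s$, accuracy $1/s$ requires deterministic time $s^{\Omega(\log s)}$ in the worst case. No complexity assumption is used.**

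# Contents

I. Introduction
II. The Sum-Rate Formula and Two Upper Bounds
III. Degraded Networks: Necessary Alphabet Sizes
IV. Computing the Sum-Rate Capacity: Unconditional Lower Bounds
Conclusion, Appendix, References

# I. INTRODUCTION

A single-hop network is *degraded* if its receivers form a Markov chain from the strongest to the weakest. Farsani [1] determined the sum-rate capacity of all such networks, for every assignment of messages to transmitters and receivers. His expression is a maximum over independent auxiliary random variables, one for each message. With one receiver, the model is the Multiple Access Channel with Common Messages (MACCM) of Slepian and Wolf [2] and Han [3]. Much of [1] is devoted to simplifying the maximum: an algorithm deletes unnecessary messages, and in several examples all auxiliary variables disappear. Example 4 of [1] shows that one may remain. No bound on their alphabets is given. We ask how much further the simplification can go.

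The usual cardinality bounds of information theory are polynomial in the channel alphabets. They come from Carathéodory's theorem [4, App. C] or from perturbation [5]. For independent sources, Rosset, Gisin and Wolfe [6] give a bound linear in the number of joint outcomes, and this covers the case of one receiver. The tightness results known to us, such as [7], are also of linear size. We know of no earlier classical capacity formula whose auxiliary alphabets can be bounded but must be superpolynomial.

On the computational side, the closest result is due to Leditzky, Alhejji, Levin and Smith [8]. By encoding a game in a channel, they showed that the sum-rate capacity of a two-user multiple access channel is NP-hard to approximate to inverse-polynomial accuracy. Algorithms for that channel are given in [9]. Uncomputability results such as [10] concern other models. The quantity studied here has a single-letter formula and can be approximated to any accuracy, so the question is the cost.

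In Section II, we recall the formula and give two upper bounds by standard arguments. Suppose there are $K$ messages and $J$ joint input symbols. Then alphabets of size $J^{2^{K-1}}$ attain the capacity, and the loss with alphabets of size $N$ decays polynomially in $N$.

In Section III, we prove the main theorem: neither form of bound can be substantially improved. With $n$ binary transmitters and sufficiently many receivers, the alphabets may have to be triply exponential in $n$. This is doubly exponential in $J/\mathrm{polylog}\,J$. The reason is that a strong receiver can impose a separate equation for every value of the auxiliary variables of the weaker receivers. We use these equations to make each alphabet at least as large as the product of the sizes forced on the two preceding ones.

In Section IV, we turn to bounds that hold for every method of evaluation. When the number of transmitters is unbounded, the NP-hardness of [8] is strengthened to NEXP-completeness at exponentially small accuracy, and to an unconditional superpolynomial time bound at inverse-polynomial accuracy. Both hold for the MACCM. With many receivers, the exact threshold problem is 2-NEXP-hard.

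Several ideas are borrowed. Restricting the arguments of unknown functions is a known source of NEXP-hardness [11]; see [12] for a related result on succinct probabilistic formulas. Repeated pairing is used to build doubly exponential domains in database theory [13]. Our consistency checks follow the pattern of multi-prover proofs [14]. The task here is to realize these mechanisms in the sum-rate of a degraded channel whose whole transition table is written out.

Throughout, logarithms are binary, $[d]=\{1,\dots,d\}$, all alphabets are finite, and there are no input cost constraints.

# II. THE SUM-RATE FORMULA AND TWO UPPER BOUNDS

## II.A) The Network Model

There are $n$ transmitters, whose joint input $X=(X_1,\dots,X_n)$ takes $J$ values. There are $L$ receivers, with

$$X\to Y_1\to Y_2\to\cdots\to Y_L .$$

A message $m$ is known to a nonempty set $\Delta_m$ of transmitters. Its *level* $\ell(m)$ is the index of the weakest receiver which requests it. By the first reduction in [1, Sec. III], only one message need be kept for each transmitter set. We therefore take the sets $\Delta_m$ to be distinct, so that the number of messages is $K<2^n$.

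***Definition 1: Strategy***

*A strategy consists of independent finite random variables $U_m$, one for each message, and deterministic maps $X_i=f_i(U_m: i\in\Delta_m)$. Let $U_{=j}$ and $U_{>j}$ collect the variables of level equal to $j$ and greater than $j$, respectively. The value of the strategy is*

$$\Phi\triangleq\sum_{j=1}^{L} I(U_{=j};Y_j\mid U_{>j}). \tag{1}$$

Farsani's result [1, Lemma 2 and Sec. IV.A.5] is that the sum-rate capacity equals

$$\mathcal C_{sum}=\sup\Phi . \tag{2}$$

The time-sharing variable has been dropped as in [1, (78)–(80)]. The variables in [1] are uniform. Allowing other laws does not change the supremum, since a variable with rational probabilities is a function of a uniform one. It only strengthens our lower bounds.

We define the *loss* at alphabet size $N$ by

$$\Gamma(N)\triangleq\mathcal C_{sum}-\max\{\Phi:\ \text{every } U_m \text{ takes at most } N \text{ values}\}. \tag{3}$$

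## II.B) Alphabets Which Are Always Sufficient

The first bound applies the argument of [6] one level at a time.

***Proposition 1)*** *For every degraded network, $\Gamma\big(J^{2^{K-1}}\big)=0$. In particular, the supremum in (2) is attained.*

*Proof of Proposition 1)* Write

$$\Phi=\sum_j\big[H(Y_j|U_{>j})-H(Y_j|U_{>j-1})\big].$$

Number the messages by nonincreasing level and treat them in turn. At step $m$, vary only the law of $U_m$, while preserving the joint law of $(X,U_{>\ell(m)})$. A term conditioned on $U_{>i}$ is then constant if $i\ge\ell(m)$, and is linear in the law of $U_m$ if $i<\ell(m)$.

This is a linear program with at most $JN_1\cdots N_{m-1}$ equality constraints, where $N_1,\dots,N_{m-1}$ are the support sizes already obtained. An optimal vertex has support size $N_m\le JN_1\cdots N_{m-1}$. Induction gives $N_m\le J^{2^{m-1}}$, and $\Phi$ has not decreased. Attainment follows by compactness. ■

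***Proposition 2)*** *For every degraded network and every $N\ge1$, some strategy whose variables are all uniform on $[N]$ has*

$$\mathcal C_{sum}-\Phi\le 2K(\log J+2)\,(JK/N)^{1/4}. \tag{4}$$

*Proof of Proposition 2)* Fix a channel, and let $I(p)$ be its mutual information under the input law $p$. Two laws at total variation distance $\tau$ are mixtures which give weight $1-\tau$ to a common law $p_0$. For both, the mutual information lies between $(1-\tau)I(p_0)$ and $(1-\tau)I(p_0)+\tau\log J+h_2(\tau)$, where $h_2$ is the binary entropy. The two values thus differ by at most $(\log J+2)\sqrt\tau$.

Take an optimal strategy and draw $N$ independent samples of each $U_m$. Let the new variable for $m$ be a uniform index selecting one of these samples.

Fix $i$, and fix the indices and samples of all variables above level $i$. Let $p$ and $\hat p$ be the old and new conditional laws of $X$. Then $\hat p(x)$ is an average of indicators of mean $p(x)$, one for each tuple of the remaining indices. Two indicators are independent unless their tuples agree in some coordinate, which happens for at most a fraction $K/N$ of the pairs. Hence $\operatorname{Var}\hat p(x)\le Kp(x)/N$, and the expected total variation distance is at most $\sqrt{JK/N}$.

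It follows that the expected new value of $I(X;Y_j|U_{>i})$ is within $(\log J+2)(JK/N)^{1/4}$ of the old one. Finally,

$$\Phi=\sum_j\big[I(X;Y_j|U_{>j})-I(X;Y_j|U_{>j-1})\big],$$

and only the at most $K$ occupied levels contribute. Some choice of samples therefore satisfies (4). ■

# III. DEGRADED NETWORKS: NECESSARY ALPHABET SIZES

The construction has three steps. We first show that a degraded channel can test conditional expectations. We then show that a few binary transmitters can represent exponentially many unknown functions. Lastly, we write down conditions on such functions which force large alphabets.

## III.A) Tests as Channels

Fix binary transmitters and their messages, with levels in $[L]$, but do not yet fix a channel. A *test* is a pair $(\ell,g)$, where $\ell\in[L]$ and $g$ maps the input vectors to $\{-1,0,1\}$. The *defect* of a strategy on a list of tests is the maximum over the list of

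$$\mathbb E\,\big|\,\mathbb E[g(X)\mid U_{>\ell}]\,\big| .$$

When $\ell=L$, there is no conditioning.

***Lemma 1)*** *Let $T$ tests be given. Add one binary transmitter with a private message of level 1. There is a physically degraded channel with $L$ receivers for which:*

1. *Every strategy has $\Phi\le1$.*
2. *Every strategy of the original transmitters with defect zero extends to one with $\Phi=1$.*
3. *Every strategy with $\Phi\ge1-\varepsilon$ has defect at most $\sqrt{8(T+1)\varepsilon}$.*

*Proof of Lemma 1)* Let the tests be $(\ell_t,g_t)$, $t\in[T]$, and put $(\ell_0,g_0)=(L,0)$. Denote the new input by $X_0\in\{\pm1\}$ and the original inputs by $X$. Define

$$V_t=g_t(X)+\big(1-g_t(X)^2\big)X_0\in\{\pm1\}.$$

At each use, the channel draws $t$ uniformly from $\{0,\dots,T\}$. Receiver $j$ observes $(t,V_t)$ if $j\le\ell_t$, and observes $t$ and an erasure otherwise. Thus $Y_{j+1}$ is a function of $Y_j$. The sum (1) telescopes to

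$$\Phi=\frac1{T+1}\sum_{t=0}^T H(V_t\mid U_{>\ell_t})\le1. \tag{5}$$

Since $X_0$ is independent of the original variables,

$$\mathbb E[V_t|U_{>\ell_t}]=\mathbb E[g_t|U_{>\ell_t}]+\mathbb E[1-g_t^2|U_{>\ell_t}]\;\mathbb E X_0 . \tag{6}$$

Taking $X_0$ uniform proves the second claim.

A sign of mean $a$ has entropy at most $1-a^2/2$. If $\Phi\ge1-\varepsilon$, then (5) shows that the left side of (6) has expected absolute value at most $\sqrt{2(T+1)\varepsilon}$ for every $t$. The case $t=0$ gives the same bound on $|\mathbb EX_0|$. The third claim now follows from (6). ■

## III.B) Constraint Systems

***Definition 2: System***

*A system consists of the following.*

- *Data variables $u_m$, each with a level in $[L]$.*
- *Sets $D_1,\dots,D_d$ of data variables, called views. The sets $\{i:u_m\in D_i\}$ must be pairwise incomparable under inclusion.*
- *Unknown bits $F_v$, each with a mask $I(v)\subseteq[d]$. The bit $F_v$ may depend only on the variables in $\bigcap_{i\in I(v)}D_i$. An empty mask permits all variables.*
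- *Conditions of the form $\Pr(\mathcal E|u_{>\ell})=\Pr(\mathcal E'|u_{>\ell})$. Here $\ell\in[L]$, and the events $\mathcal E,\mathcal E'$ are given by Boolean circuits of fan-in two in the unknown bits.*

*The size is the total number of unknown bits, gates and conditions. An assignment chooses independent finite random variables $u_m$ and permitted functions $F_v$. Its defect is the maximum over the conditions of $\mathbb E\,|\Pr(\mathcal E|u_{>\ell})-\Pr(\mathcal E'|u_{>\ell})|$.*

A *rule* is a statement about the unknowns which is required to hold always. It is the condition with $\ell=L$, with $\mathcal E$ its violation, and with $\mathcal E'$ empty. An unknown with values in a finite set is represented by several bits with the same mask, read through a fixed surjection. We can always increase $d$ by adding views which contain all the data.

***Proposition 3)*** *There is an absolute constant $\kappa$ with the following property. Let a system have $d\ge3$ views, size at most $2^{d-1}$, and $L\le2^d$ levels. In time $2^{O(d)}$ one can write the tables of a physically degraded network with $L$ receivers and at most $d+2\log d+23$ binary transmitters. It has one message for each data variable and seven further messages, and their transmitter sets are pairwise incomparable. Every strategy has $\Phi\le1$, and:*

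1. *If the system has an assignment of defect zero, then some strategy has $\Phi=1$.*
2. *If a strategy has $\Phi\ge1-\varepsilon$, then the system has an assignment of defect at most $2^{\kappa d}\sqrt\varepsilon$, whose data variables are the corresponding auxiliary variables of that strategy.*

*Proof of Proposition 3)* The proof is given in the Appendix. ■

The same $d$ transmitters are used both to display the name of an unknown and to check which data it depends on. This is why $d$ has coefficient one in the count of transmitters.

## III.C) A System Whose Alphabets Multiply

We include some structure which will be needed again in Section IV. Let $\Sigma=\{0,1\}^2$. A word in $\Sigma^\lambda$ gives the two binary coordinates of a cell in a square of side $2^\lambda$. For words $x,y$ of equal length, consider four relations:

- $x=y$;
- $y$ is the right neighbor of $x$;
- $y$ is the upper neighbor of $x$;
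- $x$ is the corner $(0,0)$.

Each is recognized by a finite automaton reading $x$ and $y$ in parallel. The transition monoid of the product automaton is a fixed finite monoid $\mathcal M$. It comes with a map $h$ such that $h(x,y)\in\mathcal M$ determines which relations hold, and

$$h(x'x'',y'y'')=h(x',y')\,h(x'',y'')\qquad(|x'|=|y'|,\ |x''|=|y''|). \tag{7}$$

A *tile system* $\mathcal T$ consists of a finite set of tiles, lists of permitted horizontal and vertical pairs, and a corner tile. Call $(h(x,y),\tau,\tau')$ *consistent* if placing $\tau$ at $x$ and $\tau'$ at $y$ respects each of the four relations that holds. In particular, $x=y$ requires $\tau=\tau'$. The square can be tiled if and only if there are maps $\tau,\tau'$ such that $(h(x,y),\tau(x),\tau'(y))$ is consistent for all $x,y$.

Put $\lambda_1=\lambda_2=1$, $\lambda_j=\lambda_{j-1}+\lambda_{j-2}$ and $N_j=4^{\lambda_j}$. Then

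$$N_j=N_{j-1}N_{j-2}\quad(j\ge3),\qquad N_j\ge2^{2^{j/2}}. \tag{8}$$

We now define a system $\mathcal S(k,\mathcal T)$ for $k\ge3$. Stage $j\in[k]$ has two data variables $a_j,b_j$, both of level $k+1-j$. Conditioning on the levels above that of stage $j$ therefore means conditioning on $(a_{<j},b_{<j})$.

Choose $r$ with $\binom r{\lfloor r/2\rfloor}\ge k$, and choose distinct sets $E_1,\dots,E_k\subseteq[r]$ of size $\lfloor r/2\rfloor$. The views are

$$D_i=\{a_j,b_j: i\in E_j\}\quad(i\in[r]),\qquad \mathbf a=\{a_1,\dots,a_k\},\qquad \mathbf b=\{b_1,\dots,b_k\}. \tag{9}$$

Different variables belong to different collections of views, and these collections all have the same size, so they are incomparable. Each of $\{a_j,b_j\}$, $\{a_j\}$ and $\{b_j\}$ is an intersection of views.

The unknowns, shown with their permitted arguments, are:

- $M_j(a_j,b_j)\in\mathcal M$, for all $j$;
- letters $\alpha_j(a_j),\beta_j(b_j)\in\Sigma$, for $j\le2$;
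- bits $Z_j(a_j,b_j)$, $G_j(\mathbf a)$ and $G'_j(\mathbf b)$, for $j\ge3$;
- tiles $\tau(a_k)$ and $\tau'(b_k)$.

For $j\le2$, let $Z_j$ denote the indicator of $\alpha_j=00$. The conditions are as follows, with $j\ge3$ in (C2)–(C4).

- **(C1)** For $j\le2$, any two values of $\alpha_j$ are equally likely, and so are any two values of $\beta_j$. The rule $M_j=h(\alpha_j,\beta_j)$ holds.
- **(C2)** $\Pr(Z_j=1)=\Pr(Z_{j-1}=Z_{j-2}=1)$.
- **(C3)** $\Pr(G_j=1\mid a_{<j},b_{<j})=\Pr(Z_j=1\mid a_{<j},b_{<j})$, and likewise for $G_j'$.
- **(C4)** Rule: if $G_j=G'_j=1$, then $M_j=M_{j-1}M_{j-2}$.
- **(C5)** Rule: $(M_k,\tau,\tau')$ is consistent.

The size is $O(k)+\mathrm{poly}(|\mathcal T|)$.

***Lemma 2)*** *If the square of side $2^{\lambda_k}$ can be tiled, then $\mathcal S(k,\mathcal T)$ has an assignment of defect zero.*

*Proof of Lemma 2)* Let $a_j,b_j$ be uniform on $\Sigma^{\lambda_j}$. Put $M_j=h(a_j,b_j)$, and let $\alpha_j=a_j$, $\beta_j=b_j$ for $j\le2$. Let $Z_j$ indicate that $a_j$ is the all-zero word. Let $G_j$ indicate that $a_j$ is the concatenation $a_{j-1}a_{j-2}$, and define $G_j'$ in the same way from $\mathbf b$. Let $\tau=\tau'$ be the tiling. Every probability in (C2) and (C3) equals $1/N_j$, and (C4) is (7). Conditions (C1) and (C5) are immediate. ■

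Conversely, every nearly correct assignment contains a copy of this one.

***Lemma 3)*** *Let $i\le k$, and let an assignment for $\mathcal S(k,\mathcal T)$ have defect $\delta\le N_i^{-12}$. Then there are maps $\varphi_i,\psi_i$ from $\Sigma^{\lambda_i}$ into the supports of $a_i,b_i$ such that*

$$M_i\big(\varphi_i(x),\psi_i(y)\big)=h(x,y)\qquad\text{for all }x,y. \tag{10}$$

*In particular, $a_i$ takes at least $N_i$ values.*

*Proof of Lemma 3)* Let $\theta_j=\Pr(Z_j=1)$. By (C1), every letter has probability at least $1/4-\delta\ge1/8$. Thus $\theta_j\ge2N_j^{-2}$ for $j\le2$. Since $Z_{j-1}$ and $Z_{j-2}$ are independent, (C2) and induction give

$$\theta_j\ge\theta_{j-1}\theta_{j-2}-\delta\ge4N_j^{-2}-\delta\ge2N_j^{-2}\qquad(3\le j\le i).$$

Call a prefix $a_{<j}$ *bad* if $\Pr(G_j=1\mid a_{<j})<N_j^{-2}$. The two sides of (C3) are $\Pr(G_j=1\mid a_{<j})$ and $\theta_j$. By Markov's inequality, bad prefixes have probability at most $\delta N_j^2$.

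We construct random maps $\varphi_j$ stage by stage. For $j\le2$, draw $\varphi_j(x)$ from the law of $a_j$ given $\alpha_j=x$. For $j\ge3$, write $x=x'x''$ with $|x'|=\lambda_{j-1}$, and form a full vector $\mathbf a^x$ as follows.

1. Draw its first $j-3$ coordinates afresh from their laws.
2. Set coordinates $j-2$ and $j-1$ to $\varphi_{j-2}(x'')$ and $\varphi_{j-1}(x')$.
3. Draw the remaining coordinates conditionally on this prefix and on $G_j=1$. If the prefix is bad, draw them without conditioning.

Let $\varphi_j(x)$ be coordinate $j$ of $\mathbf a^x$. Construct $\mathbf b^y$ and $\psi_j(y)$ independently in the same manner.

All densities below are taken with respect to the original laws of the data. Given the draws of all earlier stages, $\varphi_j(x)$ has density at most $N_j^2$. Consequently, the prefix of $\mathbf a^x$ has density at most $N_{j-2}^2N_{j-1}^2=N_j^2$, and the whole vector has density at most $N_j^4$.

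At a stage $j\ge3$, the probability that one of the $2N_j$ prefixes is bad is therefore at most $2N_j^5\delta$. The probability that one of the $N_j^2$ pairs $(\mathbf a^x,\mathbf b^y)$ violates rule (C4) of that stage is at most $N_j^{10}\delta$. At a stage $j\le2$, some pair violates the rule in (C1) with probability at most $N_j^6\delta$. The total failure probability is at most

$$2\delta\sum_{j\le i}N_j^{10}\le4N_i^{10}\delta<1.$$

Fix an outcome with no failure. Then (10) follows by induction from (C1), (C4) and (7).

If $\varphi_i(x)=\varphi_i(\tilde x)$, then (10) gives $h(\tilde x,x)=h(x,x)$. Since $h$ determines equality, $\tilde x=x$. Thus $\varphi_i$ is injective. ■

Let $N^*(n)$ be the least $N$ such that $\Gamma(N)=0$ for every degraded network with $n$ binary-input transmitters. No restriction is placed on the number of receivers or on the output alphabets.

***Theorem 1) Auxiliary Alphabets in Degraded Interference Networks***

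*There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$. Some physically degraded network with $n$ binary-input transmitters, at most $2^n$ receivers, and pairwise incomparable transmitter sets has $\mathcal C_{sum}=1$ and*

$$\Gamma(N)\ge2^{-Cn}N^{-48}\qquad\text{for all }\ 1\le N<2^{2^{\,c\,2^n/n^{5/2}}}. \tag{11}$$

*Consequently,*

$$c\,\frac{2^n}{n^{5/2}}\le\log\log N^*(n)\le2^n+\log n. \tag{12}$$

*Proof of Theorem 1)* Let $\mathcal T$ consist of one tile which may neighbor itself, and take $k=\binom r{\lfloor r/2\rfloor}$. The system has size $O(2^r)$. After adding a constant number of views, Proposition 3 applies with $d=r+O(1)$ and uses at most $r+2\log r+O(1)$ transmitters.

Choose the largest $r$ for which this bound is at most $n$. Then $k=\Omega(2^r/\sqrt r)=\Omega(2^n/n^{5/2})$. Make the number of transmitters exactly $n$ by adding transmitters which know the data messages and which the channel ignores. Lemma 2 and Proposition 3 give $\mathcal C_{sum}=1$.

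Let $N<N_k$, and let $i$ be the least index with $N_i>N$. By (8), $N_i\le4N^2$. Consider a strategy with alphabets of size at most $N$ and value $1-\varepsilon$. In the assignment supplied by Proposition 3, $a_i$ takes fewer than $N_i$ values. Lemma 3 therefore gives

$$2^{\kappa d}\sqrt\varepsilon>N_i^{-12}\ge(2N)^{-24}.$$

Since $d\le n$ and $N_k\ge2^{2^{k/2}}$, this proves (11) and the lower bound in (12). The upper bound is Proposition 1 with $J=2^n$ and $K<2^n$. ■

***Remarks 1:***

1. The transmitter sets are incomparable, so in the terminology of [1] no message is a satellite of another. The elimination algorithm of [1] removes nothing, and Theorem 1 applies to the simplified formula [1, (76)].
2. Changing to the superposition form [1, (11)] does not help. Without cloud centers, its variables are independent given the time-sharing variable. A time-sharing variable of any size only averages the values of strategies.
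3. Proposition 2 gives $\Gamma(N)\le2^{O(n)}N^{-1/4}$ for all degraded networks with $n$ binary inputs. By (11), the polynomial dependence on $N$ cannot be improved, apart from its exponent.
4. The example has $K=2k+7$ messages and needs alphabets of size at least $2^{2^{(K-7)/4}}$. The double exponential in Proposition 1 is thus necessary.

# IV. COMPUTING THE SUM-RATE CAPACITY: UNCONDITIONAL LOWER BOUNDS

Theorem 1 concerns one formula. We now show that no other formula can make evaluation easy in general.

A network is described by the list of pairs $(\Delta_m,\ell(m))$ and by the full rational tables $P(y_1|x)$ and $P(y_{j+1}|y_j)$. Let $s$ be the bit length of this description. The first table has a row for every joint input, so the description is not succinct.

We use the standard encoding of computations by tilings [15, Sec. 6.1] in the following form. Fix a nondeterministic Turing machine whose computations on inputs of length $\nu$ all halt within $t(\nu)\ge\nu$ steps. From an input one can construct a tile system in polynomial time. If the input is accepted, every square can be tiled. Otherwise, no square whose side exceeds a fixed polynomial in $t(\nu)$ can be tiled. The tiles simulate a machine which writes the input on its tape, runs the computation, and loops forever upon acceptance.

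## IV.A) The Exact Sum-Rate

***Theorem 2)*** *For physically degraded networks with binary inputs, and with unbounded numbers of transmitters and receivers, deciding whether $\mathcal C_{sum}\ge1$ is 2-NEXP-hard under polynomial-time reductions.*

*Proof of Theorem 2)* Take a language accepted in nondeterministic time $2^{2^{\mathrm{poly}(\nu)}}$, and construct $\mathcal T$ from the input. By (8), there is $k=\mathrm{poly}(\nu)$ such that the input is accepted exactly when the square of side $2^{\lambda_k}$ can be tiled. The system $\mathcal S(k,\mathcal T)$ has polynomial size and needs $O(\log\nu)$ views. Proposition 3 converts it to a network in polynomial time.

If the square can be tiled, Lemma 2 gives $\mathcal C_{sum}=1$. Conversely, suppose $\mathcal C_{sum}\ge1$. By Proposition 1 some strategy has value one, so the system has an assignment of defect zero. Apply Lemma 3 with $i=k$. By independence, each pair $(\varphi_k(x),\psi_k(y))$ has positive probability, and so it obeys (C5). By (10), the maps $\tau\circ\varphi_k$ and $\tau'\circ\psi_k$ define a tiling. ■

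## IV.B) Approximation with One Receiver

For $L=1$, formula (2) is simply $\max I(X;Y_1)$. Here a special kind of system is enough.

***Definition 3: Game***

*A game has independent variables, each uniform on a set of $q\ge2$ letters, together with views and unknowns as in Definition 2. Each single variable is an intersection of views. Its only conditions are rules, which may read the variables as well as the unknowns. Its error $\gamma$ is the minimum, over the unknown functions, of the probability that some rule fails.*

***Lemma 4)*** *Let a game have at most $d$ views, size at most $2^d$, and $q\le2^d$. In time $2^{O(d)}$ one can construct a MACCM with binary inputs such that $\mathcal C_{sum}=1$ if $\gamma=0$, and in every case*

$$\mathcal C_{sum}\le1-2^{-O(d)}\gamma^2 .$$

*Proof of Lemma 4)* There are $K'\le2^d$ variables, by incomparability. Replace each by a data variable $u_m$ of level one and an unknown letter $\alpha_m(u_m)$. Require any two values of $\alpha_m$ to be equally likely, and let the rules read these letters. The resulting system has size $2^{O(d)}$. If $\gamma=0$, it has an assignment of defect zero.

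Suppose an assignment has defect $\delta\le1/(2qK')$. Each letter then has probability at least $(1-1/(2K'))/q$. For every $m$ and every letter $x$, draw a representative from the law of $u_m$ given $\alpha_m=x$. Evaluating the unknowns at these representatives gives permitted functions for the game.

The representatives of independent uniform letters have joint density at most $(1-1/(2K'))^{-K'}\le2$ with respect to the law of the data. Averaging, and using a union bound over the rules, gives $\gamma\le2^{d+1}\delta$.

Every assignment therefore has defect at least $2^{-2d-1}\gamma$. Add views as necessary and apply Proposition 3. ■

***Theorem 3)*** *Consider the following promise problem. Given a degraded network with any number of transmitters, and rationals $R_0<R_1$ written in binary, distinguish $\mathcal C_{sum}\ge R_1$ from $\mathcal C_{sum}\le R_0$. This problem is NEXP-complete. Hardness holds for one receiver, binary inputs and $R_1=1$.*

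*Proof of Theorem 3)* Put $\eta=R_1-R_0$. Choose $N$ so that the bound (4) is at most $\eta/4$. Both $K$ and $\log N$ are polynomial in the input length. We can therefore guess, in exponential time, the tables of maps $f_i$ on $[N]^K$. Compute their value to within $\eta/4$, and accept if the estimate is at least $R_1-\eta/2$. This proves membership in NEXP.

For hardness, take a language in NEXP. Construct $\mathcal T$ and $k=\mathrm{poly}(\nu)$ so that the input is accepted exactly when the square of side $2^k$ can be tiled. Consider the game with variables $a_1,\dots,a_k,b_1,\dots,b_k\in\Sigma$ and views (9). Its unknowns are tiles $\tau(\mathbf a)$ and $\tau'(\mathbf b)$. Its one rule is that

$$\big(h(a_1\cdots a_k,\,b_1\cdots b_k),\ \tau,\ \tau'\big)$$

be consistent. The size is polynomial, and there are $O(\log\nu)$ views. If a tiling exists, then $\gamma=0$. Otherwise $\gamma\ge16^{-k}$. Lemma 4 gives the reduction, with $R_0=1-2^{-\mathrm{poly}(\nu)}$. ■

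The gap in this reduction is exponentially small. To obtain an inverse-polynomial gap, we use two published results.

- *Short proofs* [16, Thm. 1.1]. Every language in $\mathrm{NTIME}(2^{\nu^2})$ has a nonadaptive verifier running in time $\mathrm{poly}(\nu)$. It uses $O(\nu^2)$ random bits and reads $Q=\mathrm{poly}(\nu)$ bits of a proof of length $2^{O(\nu^2)}$. For a member, some proof is always accepted. For a nonmember, every proof is accepted with probability at most $1/2$.
- *Low-degree test* [17]. Let $q>2D+2$ be prime, and put $c_t=(-1)^{t+1}\binom{D+1}t$. Every polynomial $\pi:\mathbb F_q^\mu\to\mathbb F_q$ of total degree at most $D$ satisfies
$$\pi(x)=\sum_{t=1}^{D+1}c_t\,\pi(x+ty). \tag{13}$$
If a function violates (13) for less than a fraction $\tfrac12(D+2)^{-2}$ of the pairs $(x,y)$, then it agrees with such a polynomial outside a fraction $(D+2)^{-2}$ of the points.

***Theorem 4)*** *There is an absolute constant $c'>0$ such that no deterministic algorithm running in time $O(s^{c'\log s})$ computes, to within $1/s$, the sum-rate capacity of every MACCM with binary inputs and any number of transmitters.*

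*Proof of Theorem 4)* By the time hierarchy theorem, some language lies in $\mathrm{DTIME}(2^{\nu^2})$ but not in $\mathrm{DTIME}(2^{\nu^2/2})$. Take its verifier. Choose $\mu=O(\nu)$ so that $\mu\nu$ bits suffice both for the randomness and for a position in the proof. Let $D=\mu2^\nu$, and choose a prime $q\in[8D,16D]$.

A proof is a function on $\{0,\dots,2^\nu-1\}^\mu\subseteq\mathbb F_q^\mu$, and it extends to a polynomial of total degree at most $D$. We obtain the verifier's randomness from a uniform $\rho\in\mathbb F_q^\mu$ by reducing each coordinate modulo $2^\nu$. The result is within total variation distance $\mu2^\nu/q\le1/8$ of uniform. Let $x_1(\rho),\dots,x_Q(\rho)$ be the positions read.

*The game.* The variables are the coordinates of $y,y',\rho\in\mathbb F_q^\mu$ and one further variable $z\in\mathbb F_q$. The views are the complements of single variables, so every set of variables is an intersection of views. There is an unknown $\pi(y)\in\mathbb F_q$, which we wish to evaluate at the points

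$$y+ty'\quad(0\le t\le D+1),\qquad x_i(\rho)+ty\quad(i\in[Q],\ 1\le t\le D+1). \tag{14}$$

Each point has the form $\omega y+\sigma(y',\rho)$ with $\omega\ne0$. For each point, put $\pi_0=\pi$ and introduce separate unknowns $\pi_j,\pi_j'\in\mathbb F_q$ for $j\in[\mu]$. The unknown $\pi_j$ may depend on everything except $z$, and $\pi_j'$ on everything except $y_j$. Impose the rules

$$z=y_j\ \Rightarrow\ \pi'_j=\pi_{j-1},\qquad\qquad z=\omega y_j+\sigma_j\ \Rightarrow\ \pi'_j=\pi_j. \tag{15}$$

Call $\pi_\mu$ the *answer* at that point. One last rule makes two demands. The answers at the points $y+ty'$ must satisfy (13). Also, the verifier must accept when the value at each $x_i(\rho)$ is reconstructed from the answers by (13), with nonzero field elements read as the bit 1. The game has $O(\nu)$ views and size $2^{O(\nu)}$.

*Members.* Let $\pi$ extend a correct proof. Let $\pi_j$ be $\pi$ evaluated after replacing $y_i$ by $\omega y_i+\sigma_i$ for all $i\le j$. Define $\pi_j'$ in the same way, but with $z$ in coordinate $j$. All rules hold, so $\gamma=0$.

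*Nonmembers.* Take functions attaining the error $\gamma$. For fixed $y',\rho$, the map $T_j$ which replaces $y_j$ by $\omega y_j+\sigma_j$ is a bijection of $\mathbb F_q^\mu$. Each premise in (15) has probability $1/q$, whatever the other variables are.

Use the second rule at $y$ and the first at $T_jy$. They refer to the same value of $\pi_j'$, because $\pi'_j$ does not depend on $y_j$. Hence

$$\Pr\big[\pi_j(y,y',\rho)\ne\pi_{j-1}(T_jy,y',\rho)\big]\le2q\gamma .$$

Composing these bijections shows that each answer differs from $\pi(\omega y+\sigma)$ with probability at most $2\mu q\gamma$. The last rule, applied to the true values of $\pi$, thus fails with probability $\gamma'\le2^{O(\nu)}\gamma$.

Suppose $\gamma'<\tfrac12(D+2)^{-2}$. The low-degree test gives a polynomial $\pi^*$ which agrees with $\pi$ outside a fraction $(D+2)^{-2}$ of the points. Each point $x_i(\rho)+ty$ is uniform. So all reconstructed values equal $\pi^*(x_i(\rho))$, except with probability at most $Q/(D+2)$. The verifier then accepts the proof defined by $\pi^*$ with probability at least

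$$1-\gamma'-\frac Q{D+2}-\frac18>\frac12$$

for large $\nu$, which is a contradiction. Therefore $\gamma\ge2^{-O(\nu)}$.

Lemma 4 now produces, in time $2^{O(\nu)}$, a MACCM whose sum-rate capacity is 1 for members and at most $1-2^{-O(\nu)}$ for nonmembers. By adding ignored transmitters, we make the gap exceed $2/s$ while keeping $s=2^{O(\nu)}$. An algorithm as in the statement would decide the language in time $2^{O(\nu)}+2^{O(c'\nu^2)}$. For small $c'$ this is impossible. ■

## IV.C) Discussion

By the time hierarchy theorem, there is a constant $a>0$ such that the problems of Theorems 2 and 3 cannot be solved in time $2^{2^{s^a}}$ and $2^{s^a}$, respectively. Here $s$ denotes the whole input length.

All our bounds are worst-case statements in which the number of transmitters grows. This is essential for Theorem 1: for fixed $n$, Proposition 1 gives alphabets polynomial in $J$. Likewise, the loss in (11) has to be small for large $N$, by Proposition 2. We claim no upper bound for the exact problem of Theorem 2, and nothing about Gaussian networks. The factor $n^{5/2}$ in (12) remains to be closed.

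# CONCLUSION

We have bounded how far the sum-rate formula for discrete degraded interference networks can be simplified. For $n$ binary transmitters and unrestricted receivers, the triple logarithm of the necessary auxiliary alphabet size is $n\pm O(\log n)$, even after message elimination. When the number of transmitters is unbounded, the difficulty also belongs to the capacity itself. The exact threshold problem is 2-NEXP-hard with many receivers. With only one receiver, approximation to an accuracy given in binary is NEXP-complete, and inverse-polynomial accuracy already needs superpolynomial time.

# APPENDIX

➢ ***Proof of Proposition 3***

*Step 1: Normal form.* Give every gate a new unknown with empty mask, and a rule saying that it is computed correctly from its inputs. Every condition then has the form

$$\mathbb E\big[g_t(F_{v_1(t)},F_{v_2(t)},F_{v_3(t)})\mid u_{>\ell_t}\big]=0, \tag{A~1}$$

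where $g_t$ takes values in $\{-1,0,1\}$. Assignments of defect zero extend to the new system. An assignment of defect $\delta$ for the new system has defect at most $2^{d+1}\delta$ for the old one, by a union bound over the gates.

For each unknown $v$, add a vacuous condition with arguments $(v,v,v)$ and $g=0$. There are now at most $2^d$ unknowns and at most $2^d$ conditions. Name the unknowns by distinct words in $\{0,1\}^d$. Index the conditions by all words $t\in\{0,1\}^d$, with repetitions if necessary. If a word $x$ names no unknown, put $F_x=0$ and $I(x)=\emptyset$.

*Step 2: Messages and transmitters.* Each data variable becomes a message of the same level. Add six *control* messages $S_0,S_1,S_2,S_3,P,W$ of level one. We use the same symbols for their auxiliary variables. Each message is requested by the receiver of its level.

The table lists the transmitters. Its last column describes the intended strategy, in which the $S_e$ are uniform on $\{0,1\}^d$, $P$ is uniform on $[d]$, and $W$ is uniform on $\{0,\dots,4\}$. The groups $p,w,o$ are read through fixed surjections onto their ranges.

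| Input | Transmitters | Messages known | Intended value |
|---|---|---|---|
| $\xi_i$, $i\in[d]$ | $d$ | data in $D_i$; $S_0,\dots,S_3$; $W$ | $(S_W)_i$ if $W\le3$; $F_{S_1}$ if $W=4$ and $i\in I(S_1)$; otherwise $0$ |
| $A_e$, $e\in[3]$ | 3 | all data; $S_e$ | $F_{S_e}$ |
| $B_e$, $0\le e\le3$ | 4 | $S_e,P$ | $(S_e)_P$ |
| $B_4$ | 1 | $S_1,P$ | $\mathbf 1\{P\in I(S_1)\}$ |
| $p\in[d]$ | $\lceil\log d\rceil$ | $P$ | $P$ |
| $w\in\{0,\dots,4\}$ | 3 | $W$ | $W$ |
| $o\in\{0\}\cup([3]\times[d])$ | $\lceil\log(3d+1)\rceil$ | $S_0,\dots,S_3$ | the first $(e,i)$ with $(S_e)_i\ne v_e(S_0)_i$; $0$ if there is none |

Add seven transmitters which the channel ignores. Six of them know one control message each, and the seventh knows exactly the data messages. Together with the assumption on the views, this makes all transmitter sets incomparable. The private message added by Lemma 1 preserves this property. Including its transmitter, the total is

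$$d+19+\lceil\log d\rceil+\lceil\log(3d+1)\rceil\le d+2\log d+23.$$

*Step 3: Tests.* Write $\xi=(\xi_1,\dots,\xi_d)$. There are three groups of tests.

**(T1)** Any two values of $p$ are equally likely, and so are any two values of $w$. For each $e\le3$, any two of the events $\{w=e,\xi=x\}$ are equally likely. These tests are differences of indicators, with $\ell=L$.

**(T2)** This is one test with $\ell=L$. Its function indicates that one of the following implications fails:

- (R1) $w=e\le3\ \Rightarrow\ B_e=\xi_p$.
- (R2) $w=1\ \Rightarrow\ B_4=\mathbf 1\{p\in I(\xi)\}$.
- (R3) $w=4,\ B_4=1\ \Rightarrow\ \xi_p=A_1$.
- (R4) $w=0,\ o=0\ \Rightarrow\ B_e=v_e(\xi)_p$ for all $e\in[3]$.
- (R5) $w=0,\ o=(e,p)\ \Rightarrow\ B_e\ne v_e(\xi)_p$.
- (R6) $w=0,\ o=0,\ v_1(\xi)=v_2(\xi)=v_3(\xi)\ \Rightarrow\ A_1=A_2=A_3$.

**(T3)** For each $t$, there is a test with $\ell=\ell_t$ and function

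$$\mathbf 1\{w=0,\ \xi=t,\ o=0\}\;g_t(A_1,A_2,A_3). \tag{A~2}$$

There are $2^{O(d)}$ tests. Let the channel be that of Lemma 1. Its tables can be written in time $2^{O(d)}$.

Given an assignment of defect zero, the intended strategy uses only the messages known to each transmitter. It passes (T1) and (T2) by inspection. The conditional expectation of (A~2) is a constant multiple of the left side of (A~1), so it passes (T3) as well. This proves the first claim.

*Step 4: Representatives.* Consider now any strategy with defect $\delta$ on these tests. We construct an assignment of defect $2^{O(d)}\delta$ with the same data variables. By Lemma 1, this proves the second claim.

Call a quantity *small* if it is at most $2^{O(d)}\delta$, with an absolute implied constant. We may assume $\delta\le2^{-C_0d}$ for a large absolute constant $C_0$, since otherwise any assignment will do.

We use the following observation. Let $\mathcal B$ be a set of tuples of values of all auxiliary variables. Suppose the values of one variable are divided into at most $2^d$ classes, each of probability at least $2^{-d-1}$. In each class, choose a *representative* which minimizes the conditional probability of $\mathcal B$. That conditional probability is at most $2^{d+1}\Pr(\mathcal B)$. Enlarge $\mathcal B$ by adding all tuples which fall into $\mathcal B$ when this variable is replaced by some representative. By independence, its probability grows by a factor of at most $1+2^{2d+1}$.

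Start with the set on which one of (R1)–(R6) fails. Its probability is at most $\delta$. By (T1), the observation applies to $P$, classified by the value of $p$, and then to $W$, classified by the value of $w$. Denote the representatives by $\bar P_i$ and $\bar W_e$. For $0\le e\le3$, define the *address* of $S_e$ by

$$\mathrm{ad}_e(S_e)=\big(B_e(S_e,\bar P_1),\dots,B_e(S_e,\bar P_d)\big).$$

The inputs $\xi$ and $w$ do not depend on $P$. Substituting each $\bar P_i$ in (R1) shows that, outside the enlarged set,

$$w=e\le3\ \Rightarrow\ \xi=\mathrm{ad}_e(S_e). \tag{A~3}$$

Since $W$ and $S_e$ are independent, (T1) and (A~3) give

$$\Pr(w=e)\Pr(\mathrm{ad}_e(S_e)=x)\ge2^{-d}\Pr(w=e)-2^{O(d)}\delta .$$

As $\Pr(w=e)\ge1/10$, every address has probability at least $2^{-d-1}$. Apply the observation in turn to $S_0,\dots,S_3$, classified by address. Denote the representatives by $\bar S_{e,x}$.

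Call a tuple *good* if it lies outside the final set. The probability $\beta$ of not being good is small. A good tuple satisfies (R1)–(R6) after any of its control variables are simultaneously replaced by representatives. Hence it satisfies (A~3) after such replacements too.

*Step 5: Reading off the unknowns.* Let $u$ denote the data, and put $\tilde F_v(u)=A_1(\bar S_{1,v},u)$. Every good tuple has the following three properties.

(i) *The input $o$ is zero if and only if $\mathrm{ad}_e(S_e)=v_e(\mathrm{ad}_0(S_0))$ for all $e\in[3]$.*

Substitute $\bar W_0$ and $\bar P_i$. This leaves $o$ unchanged, and gives $\xi=\mathrm{ad}_0(S_0)$ and $B_e=\mathrm{ad}_e(S_e)_i$. If $o=0$, then (R4) for all $i$ gives the equalities. If $o=(e,i)$, then (R5) shows that one of them fails. The same argument applies after any replacements by representatives.

(ii) *If $e\in[3]$ and $\mathrm{ad}_e(S_e)$ names an unknown $v$, then $A_e=\tilde F_v(u)$.*

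Let $t$ be a condition with arguments $(v,v,v)$. Substitute $\bar W_0$, $\bar S_{0,t}$, and $\bar S_{e',v}$ for both $e'\in[3]\setminus\{e\}$. By (i), $o=0$, so (R6) gives $A_e(S_e,u)=A_{e'}(\bar S_{e',v},u)$. Replacing $S_e$ by $\bar S_{e,v}$ as well shows that this value equals $A_1(\bar S_{1,v},u)$.

(iii) *If $i\in I(v)$, then $\tilde F_v(u)$ equals a fixed function of the data in $D_i$.*

Substitute $\bar S_{1,v}$, $\bar P_i$, and fixed representatives for $S_0,S_2,S_3$. With $\bar W_1$, we have $\xi=v$, and (R2) gives $B_4=1$. The input $B_4$ does not depend on $W$. With $\bar W_4$, therefore, (R3) gives $\tilde F_v(u)=\xi_i$. All control variables are now fixed, so $\xi_i$ is a function of the data in $D_i$ alone.

By (iii), resampling all the data outside $D_i$ changes $\tilde F_v$ with probability at most $2\beta$. Do this successively for every $i\in I(v)$. At the end, precisely the variables outside $\bigcap_{i\in I(v)}D_i$ have been replaced by fresh independent ones. Fixing the best values of the fresh variables yields a permitted function $F_v$ with

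$$\Pr(F_v\ne\tilde F_v)\le2d\beta. \tag{A~4}$$

*Step 6: The conditions.* Let $\chi_t$ indicate the event that $w=0$, $\mathrm{ad}_0(S_0)=t$, and $\mathrm{ad}_e(S_e)=v_e(t)$ for all $e\in[3]$. By (A~3), (i), (ii) and (A~4), the function (A~2) equals

$$\chi_t\;g_t(F_{v_1(t)},F_{v_2(t)},F_{v_3(t)})$$

outside an event of small probability.

The factor $\chi_t$ depends only on the control variables. These are independent of the data and have level one, so none of them belongs to $U_{>\ell_t}$. Test (T3) therefore shows that

$$\mathbb E\chi_t\cdot\mathbb E\,\Big|\mathbb E\big[g_t(F_{v_1(t)},F_{v_2(t)},F_{v_3(t)})\mid u_{>\ell_t}\big]\Big|$$

is small. Since $\mathbb E\chi_t\ge2^{-4d-4}/10$, the defect on every condition (A~1) is small. By Step 1, the same holds for the original system. ■
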